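# Finite and infinite length of minimum norm algorithms for definable equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit and explicit algorithms of Yao, Liou and Wong for the minimum norm common solution of an equilibrium problem and a nonexpansive fixed point problem, in $\mathbb R^d$ with data definable in an o-minimal structure. The implicit net always has finite length. Fix $0<\theta\le1$. We prove that the explicit algorithm has finite length for all definable data, all admissible relaxation parameters and all nonincreasing step sizes of order $n^{-\theta}$ if and only if $\theta=1$ and the structure is polynomially bounded. Thus harmonic steps give finite length for every solvable semialgebraic problem of this type, although there is no potential function. In contrast with gradient flows, o-minimality alone does not suffice. If the parameters are themselves definable functions of $n$ and the steps are at least of order $n^{-\theta}$ with $\theta<1$, finite length holds in every o-minimal structure.

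## 1. Introduction

Let $H=\mathbb R^d$ be Euclidean space and let $C\subset H$ be nonempty, closed and convex. A mapping $A:C\to H$ is *$\mu$-inverse strongly monotone*, where $\mu>0$, when
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2\qquad(x,y\in C).$$
A *$\rho$-contraction* is a mapping with Lipschitz constant $\rho<1$, and a *nonexpansive* mapping has Lipschitz constant $1$.

Given $F:C\times C\to\mathbb R$, the equilibrium problem asks for $z\in C$ with
$$F(z,y)+\langle Az,y-z\rangle\ge0\qquad(y\in C).\tag{1.1}$$
For $F=0$ this is a variational inequality. We write $EP$ for its solution set and, for a nonexpansive $S:C\to C$, we put $\Gamma=EP\cap\operatorname{Fix}(S)$.

Methods for finding a point of $\Gamma$ were given by Moudafi [17] and by Takahashi and Takahashi [19]. In the line of Browder [8] and Halpern [14], Yao, Liou and Wong [21] proposed the algorithms
$$z_t=SP_C[tf(z_t)+(1-t)T_r(z_t-rAz_t)],\tag{1.2}$$
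$$x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C[\alpha_nf(x_n)+(1-\alpha_n)T_r(x_n-rAx_n)].\tag{1.3}$$
Here $f:C\to H$ is a $\rho$-contraction, $P_C$ is the metric projection, $T_r$ is the resolvent of $F$, and $\alpha_n,\beta_n\in[0,1]$ satisfy

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Under the assumptions recalled in Section 2, they proved that both algorithms converge to the point $x^*=P_\Gamma f(x^*)$. For $f=0$ this is the element of $\Gamma$ of minimum norm.

Convergence leaves open whether the iterates have *finite length*, that is, whether $\sum\|x_{n+1}-x_n\|<\infty$. Tikhonov paths can have infinite length even for smooth convex functions on the plane [6]. The usual remedy is to assume that the data are definable in an o-minimal structure. Extending a theorem of Łojasiewicz, Kurdyka [15] proved that bounded gradient trajectories have finite length in every such structure. There are analogues for descent methods [2] and sweeping processes [11], and proximal gradient methods for convex problems have finite length because they are self-contracted [5].

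These results do not cover (1.3), which need not decrease any objective and may rotate. For Halpern type iterations one has step bounds of order $1/n$ [18], and polynomial rates under Hölder error bounds [3]; see [7] for iterations without an anchor. Such bounds are in general not summable.

For definable data, (1.2) is a definable arc and so has finite length. Our purpose is to decide when its discretization (1.3) inherits this property. Under the assumptions of Section 2 we prove the following.

- If the data are definable in a polynomially bounded structure, then (1.3) has finite length whenever (ii) holds and $\{\alpha_n\}$ is nonincreasing with $\liminf n\alpha_n>0$ and $\alpha_n=n^{-1+o(1)}$ (Theorem 3.3).
- For $\alpha_n=1/(n+1)$ and $\beta_n=3/4$ there is a problem in $\mathbb R^3$, definable with the exponential function, with an orbit of infinite length. Its implicit net ends in a line segment (Theorem 3.4).
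- For each $\theta<1$ there are a semialgebraic problem in $\mathbb R^2$ and nonincreasing steps of order $n^{-\theta}$ for which every orbit has infinite length (Theorem 3.5).

Together these give the characterization stated in the abstract (Theorem 3.6). Theorem 3.7 treats parameters that are definable in $n$.

The idea behind Theorem 3.3 is that a long orbit in a small region must rotate, slowly and with little damping. By definability such rotations would form a curve along which the period varies, and monotonicity forbids this. Selecting an extremal definable curve follows Kurdyka [15], and we average points of the graph by the transportation formula of [9].

## 2. Preliminaries

We assume throughout that $A$ is $\mu$-inverse strongly monotone, $0<r<2\mu$, $\Gamma\ne\emptyset$, $x_0\in C$, and:

(H1) $F(x,x)=0$;

(H2) $F(x,y)+F(y,x)\le0$;

(H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

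(H4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([10]). *For each $x\in H$ there is a unique $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

Put
$$G=T_r(I-rA)P_C,\qquad R=SP_C,\qquad B=I-RG,\qquad W_t=R[tf+(1-t)G].$$
Then $\operatorname{Fix}(G)=EP$, $\operatorname{Fix}(R)=\operatorname{Fix}(S)$, and $W_t:C\to C$ has Lipschitz constant $1-(1-\rho)t$. Each of the three factors of $G$ satisfies the following inequality with constant $\min\{1,(2\mu-r)/r\}$. Adding the three, we find $\kappa>0$ with
$$\|Gx-Gy\|^2\le\|x-y\|^2-\kappa\|(I-G)x-(I-G)y\|^2.\tag{2.1}$$
If $Bx=0$, then $\|x-x^*\|\le\|Gx-x^*\|$, and (2.1) gives $Gx=x$. Hence $B^{-1}(0)=\Gamma$.

An *o-minimal structure* $\mathcal S$ is a family of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets, is stable under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members, and the mappings whose graphs are members, are called *definable*. It is *polynomially bounded* if every definable real function grows at most polynomially at $+\infty$.

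The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. The structure $\mathbb R_{\exp}$ generated by the exponential function is o-minimal [20] and is not polynomially bounded.

**Lemma 2.2** ([12], [16], [1]). *Let $\mathcal S$ be o-minimal.*

*(a) Sets given by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.*

*(b) A definable real function on an interval is $C^1$ and monotone on each of finitely many subintervals, which cover all but finitely many points.*

*(c) If $\mathcal S$ is not polynomially bounded, then $\exp$ is definable.*

*(d) Let $\mathcal S$ be polynomially bounded. If $g$ is definable and $g(v)\to0$ as $v\downarrow0$, then $|g(v)|\le v^\varepsilon$ near $0$ for some $\varepsilon>0$. If $g_1,g_2$ are continuous and definable on a compact set and $g_2^{-1}(0)\subset g_1^{-1}(0)$, then $|g_1|\le M|g_2|^\gamma$ for some $M,\gamma>0$.*

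*(e) A definable nonexpansive mapping from a subset of $H$ into $H$ has a definable nonexpansive extension to $H$.*

We say that *the data are definable* if $C,F,A,S,f$ are. Then so are $G,R,B,\Gamma$ and $(t,x)\mapsto W_tx$, by (a).

Near $0$ or $+\infty$, the derivative of a definable real function $g$ is monotone and of constant sign. Thus $t|g'(t)|\le2\max\{|g(t)-g(t/2)|,|g(2t)-g(t)|\}$, and therefore
$$g=O(t^\gamma)\ \Rightarrow\ g'=O(t^{\gamma-1}),\qquad g\text{ bounded}\ \Rightarrow\ tg'(t)\to0.\tag{2.2}$$
Quotients of definable derivatives have limits in $[-\infty,\infty]$, so l'Hôpital's rule can be read in both directions.

**Lemma 2.3.** *Let $e_n\ge0$ and $e_{n+1}\le(1-cn^{-\theta})e_n+Mn^{-\theta-\gamma}$ for large $n$, where $c,\gamma>0$ and $0<\theta\le1$. If $\theta<1$ or $\gamma<c$, then $e_n=O(n^{-\gamma})$.*

This classical fact holds because, for large $K$ and $n$, the sequence $Kn^{-\gamma}$ satisfies the reverse inequality.

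The last lemma concerns
$$\Phi(x,u)=\sup_{z\in H}\langle Bz-u,x-z\rangle\in[0,\infty],$$
which is the Fitzpatrick function [13] of $B$ minus $\langle x,u\rangle$. Parts (a) and (b) are known [9].

**Lemma 2.4.** *(a) If $(x(s),u(s))$ is bounded and has mean $(\bar x,\bar u)$ under a probability measure $\pi$, then*
$$\Phi(\bar x,\bar u)\le\int\Phi(x,u)\,d\pi+\frac12\iint\langle x(s)-x(s'),u(s)-u(s')\rangle\,d\pi\,d\pi.$$

*(b) $\langle x-\tilde x,u-\tilde u\rangle\ge-2\Phi(x,u)-2\Phi(\tilde x,\tilde u)$.*

*(c) If $x,g,e\in H$ and $u=x-R(Gx+g)+g$, then $2\Phi(x+e,u)\le\|g-e\|^2+\|g\|^2/\kappa$.*

*Proof.* The function $\Phi(x,u)+\langle x,u\rangle$ is a supremum of affine functions, so (a) is Jensen's inequality. Applying (a) to two equal atoms and using $\Phi\ge0$ gives (b).

For (c), fix $z$ and put
$$D_1=(I-G)x-(I-G)z,\qquad D_2=(I-R)(Gx+g)-(I-R)Gz.$$
Then $D:=D_1+D_2=u-Bz$. By (2.1) and the nonexpansiveness of $R$,
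$$2\langle D_1,x-z\rangle\ge(1+\kappa)\|D_1\|^2,\qquad 2\langle D_2,x-z-D_1+g\rangle\ge\|D_2\|^2.$$
Adding these inequalities yields
$$-2\langle D,x+e-z\rangle\le-\|D\|^2+2\langle D,g-e\rangle-\kappa\|D_1\|^2-2\langle D_1,g\rangle.$$
The right side is at most $\|g-e\|^2+\|g\|^2/\kappa$. ∎

## 3. Main results

We begin with the implicit algorithm.

**Proposition 3.1.** *If the data are definable in an o-minimal structure, then the net (1.2) has finite length.*

*Proof.* The point $z_t$ is the unique fixed point of $W_t$, so $t\mapsto z_t$ is definable. Also $\|z_t-x^*\|\le\|f(x^*)-x^*\|/(1-\rho)$. By Lemma 2.2(b), each coordinate is bounded and piecewise monotone. ∎

For the explicit algorithm we need a finite description of a rotation. Let $v,h>0$ and $\delta\ge0$. A *$(v,h,\delta)$-eddy* is a tuple of vectors $(y,b,p_1,p_2,w_1,w_2)$, the last five of norm at most $1$, such that
$$\Phi\big(y\pm hvp_i,\ v(b\pm w_i)\big)\le h^2v^2\delta,\qquad\langle p_i,w_i\rangle\le h\delta\qquad(i=1,2),\tag{3.1}$$
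with the same sign in both places. One may picture a rotation about $y$ with speed $v$, period $h$ and damping rate $\delta$. The number $\langle p_2,w_1\rangle$ measures its strength.

**Lemma 3.2.** *Let the data be definable in a polynomially bounded structure, and let $\gamma\in(0,\frac12]$ be rational. For $0<v<1$ put*
$$N=v^{\gamma/2-1},\qquad h_0=N^{1/2},\qquad h_1=v^{\gamma/4}N.$$
*There is $\varepsilon>0$ such that, for all small $v$, every $(v,h,\delta)$-eddy with $h_0\le h\le h_1$ and $\|y-x^*\|\le v^\gamma$ satisfies*
$$\langle p_2,w_1\rangle\le v^\varepsilon(1+N\delta).$$

*Proof.* First we compare two eddies, the second marked by tildes. Put
$$p=hvp_1,\quad w=vw_1,\quad\tilde p=\tilde h\tilde v\tilde p_2,\quad\tilde w=\tilde v\tilde w_2,\quad E=h^2v^2\delta+\tilde h^2\tilde v^2\tilde\delta.$$
Fix $\iota\in\{1,-1\}$. Apply Lemma 2.4(b) to $(y\pm p,vb\pm w)$ and $(\tilde y\pm\iota\tilde p,\tilde v\tilde b\pm\iota\tilde w)$, and average over the two signs. We get
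$$\langle y-\tilde y,vb-\tilde v\tilde b\rangle+\langle p-\iota\tilde p,w-\iota\tilde w\rangle\ge-2E.$$
By (3.1), $\langle p,w\rangle+\langle\tilde p,\tilde w\rangle\le E$. Since $\iota$ is arbitrary,
$$\Big|\langle p_1,\tilde w_2\rangle+\frac{\tilde h}{h}\langle\tilde p_2,w_1\rangle\Big|\le\frac{\|y-\tilde y\|\,\|vb-\tilde v\tilde b\|+3E}{hv\tilde v}.\tag{3.2}$$

Next let $\Theta(v)$ be the supremum of $0$ and the quotients $\langle p_2,w_1\rangle/(1+N\delta)$ over the eddies in the statement. This function is definable and at most $1$. By Lemma 2.2(d), it suffices to show that $\Theta(v)\to0$.

Suppose not. Then there are $\varepsilon_0>0$ and, for small $v$, a definable choice of such eddies with $\langle p_2,w_1\rangle\ge\varepsilon_0(1+N\delta)$. In particular $\delta=O(1/N)$. Since $h_0\le h\le h_1$, l'Hôpital's rule gives $vh'(v)/h(v)\to-\nu$ for some $\nu\in[\frac38,1]$. Put
$$\eta=v^{-\gamma/8}h/N\le v^{\gamma/8},\qquad\tilde v=(1+\eta)v,$$
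and let tildes denote the eddy chosen at $\tilde v$. Then $\tilde h/h=1-(\nu+o(1))\eta$. By (2.2),
$$\|\tilde p_2-p_2\|+\|\tilde w_2-w_2\|=o(\eta),\qquad\|\tilde y-y\|=O(\eta v^\gamma),\qquad\|\tilde v\tilde b-vb\|=O(\eta v).$$
The right side of (3.2) is therefore
$$O(\eta^2v^{\gamma-1}/h+h/N)=O(\eta v^{3\gamma/8}+\eta v^{\gamma/8})=o(\eta).$$
Comparing the eddy at $v$ with itself gives likewise $\langle p_1,w_2\rangle+\langle p_2,w_1\rangle=o(\eta)$. Subtracting the two relations, we obtain
$$(\tilde h/h-1)\langle p_2,w_1\rangle=o(\eta).$$
This contradicts $\nu>0$ and $\langle p_2,w_1\rangle\ge\varepsilon_0$. ∎

**Theorem 3.3.** *Let the data be definable in a polynomially bounded structure. Let $\{\beta_n\}$ satisfy (ii), and let $\{\alpha_n\}$ be nonincreasing with*
$$\liminf n\alpha_n>0,\qquad\alpha_n=n^{-1+o(1)}.$$
*Then for every orbit of (1.3) there is $\varepsilon>0$ such that*
$$\sum_{k\ge n}\|x_{k+1}-x_k\|=O(n^{-\varepsilon}).$$

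*Proof.* We consider only large $n$, so that $\lambda_n:=1-\beta_n\in[\lambda,1-\lambda]$ for some $\lambda>0$. In this proof $c$ denotes a positive constant and $M$ a factor of size at most $n^{o(1)}$. Both may change from line to line.

**Step 1.** First we estimate the residuals. Induction gives
$$\|x_n-x^*\|\le\max\{\|x_0-x^*\|,\ \|f(x^*)-x^*\|/(1-\rho)\}.$$
Choose a constant $L\ge1$ with $\|f(x_n)-Gx_n\|\le L$ for all $n$, and put
$$a_n=x_n-W_{\alpha_n}x_n,\qquad g_n=\alpha_n(f(x_n)-Gx_n),\qquad V_n=\|a_n\|+L\alpha_n.$$
Then $x_{n+1}=x_n-\lambda_na_n$.

The vector $\hat a=x_{n+1}-W_{\alpha_n}x_{n+1}$ equals $(1-\lambda_n)a_n+\lambda_ne$, where $e=(W_{\alpha_n}x_n-W_{\alpha_n}x_{n+1})/\lambda_n$ has norm at most $\|a_n\|$. Hence
$$\|\hat a\|^2\le\|a_n\|^2-\lambda\|\hat a-a_n\|^2,\qquad\|a_{n+1}-\hat a\|\le L(\alpha_n-\alpha_{n+1}).$$
It follows that $\{V_n\}$ is nonincreasing and that
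$$\lambda\|\hat a-a_n\|^2\le\|a_n\|^2-\|a_{n+1}\|^2+2LV_n(\alpha_n-\alpha_{n+1}).$$
Summation gives
$$\sum_{k\ge n}\|a_{k+1}-a_k\|^2\le MV_n^2.\tag{3.3}$$

Since $\|W_{\alpha_k}x_k-x^*\|\le\|x_k-x^*\|+L\alpha_k$, we also have
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2+O(\alpha_k)-\lambda^2\|a_k\|^2.$$
Summing over $n\le k<2n$ shows that $V_{2n}\le Mn^{-1/2}$. Consequently
$$c/n\le V_n\le n^{-1/3}.\tag{3.4}$$

**Step 2.** Next we locate the iterates. Since $\|Bx_n\|\le V_n$ and $B^{-1}(0)=\Gamma$, Lemma 2.2(d) gives $\operatorname{dist}(x_n,\Gamma)=O(n^{-\gamma_0})$ for some $\gamma_0\in(0,1)$. The same bound holds for $\hat x_n=Gx_n+g_n$. As $x^*=P_\Gamma f(x^*)$,
$$\langle f(x^*)-x^*,\hat x_n-x^*\rangle\le\|f(x^*)-x^*\|\operatorname{dist}(\hat x_n,\Gamma).$$
Moreover,
$$\|\hat x_n-x^*\|^2\le(1-(1-\rho)\alpha_n)\|x_n-x^*\|^2+2\alpha_n\langle f(x^*)-x^*,\hat x_n-x^*\rangle.$$
Since $x_{n+1}=\beta_nx_n+\lambda_nR\hat x_n$, these inequalities give
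$$\|x_{n+1}-x^*\|^2\le(1-c/n)\|x_n-x^*\|^2+O(n^{-1-\gamma_0/2}).$$
By Lemma 2.3 and (3.4), there is a rational $\gamma\in(0,\frac12]$ such that
$$\|x_k-x^*\|\le V_n^\gamma\qquad(k\ge n).\tag{3.5}$$

**Step 3.** Now fix $n$, put $v=V_n$, and interpolate the block $n\le k<2n$. Let $t_n=0$, $t_{k+1}=t_k+\lambda_k$ and $\tau=t_{2n}$. On $[t_k,t_{k+1})$ define
$$x(t)=x_k-(t-t_k)a_k,\qquad a(t)=a_k,\qquad g(t)=g_k,\qquad u(t)=a_k+g_k.$$
Outside $[0,\tau)$ put $a=0$ and extend $x$ continuously by constants, so that $\dot x=-a$.

We have $\|a\|,\|u\|\le v$ and $c/v\le\tau\le n$. The variation of $g$ on $[0,\tau)$ is at most $L\alpha_n+2n\alpha_nv\le Mv$. By Lemma 2.4(c), $\Phi(x(t),u(t))\le Mv^2$. Lemma 2.4(b) then gives
$$q(t,t'):=\langle x(t)-x(t'),u(t)-u(t')\rangle\ge-Mv^2.$$

For $0<l<\tau$ and almost every $t\in(0,\tau-l)$,
$$q(t,t+l)=-\frac12\frac{d}{dt}\|x(t+l)-x(t)\|^2+\langle x(t+l)-x(t),g(t+l)-g(t)\rangle.$$
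The integral of the right side is at most $Ml^2v^2$. Combining this with the lower bound for $q$, we obtain
$$\int_0^{\tau-l}|q(t,t+l)|\,dt\le Mv^2(l^2+\tau).\tag{3.6}$$

**Step 4.** We show that every window of the block produces an eddy. Fix a nonzero smooth real function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|,|\psi'|\le1$. Put $\phi_1=\psi$ and $\phi_2=\psi'$. For $0\le t\le\tau-h$, define
$$y=\int_0^1x(t+hs)\,ds,\qquad vb=\int_0^1u(t+hs)\,ds,$$
$$hvp_i=\int_0^1\phi_i(s)x(t+hs)\,ds,\qquad vw_i=\int_0^1\phi_i(s)u(t+hs)\,ds.$$
The vectors $b,p_i,w_i$ have norm at most $1$, and $\|y-x^*\|\le v^\gamma$ by (3.5). Let
$$\bar q(t)=\int_0^1\!\!\int_0^1|q(t+hs,t+hs')|\,ds\,ds'.$$
Lemma 2.4(a), applied to the probability densities $1\pm\phi_i\le2$, gives
$$\Phi(y\pm hvp_i,v(b\pm w_i))\le Mv^2+2\bar q(t).$$
Since $\phi_i$ has mean zero,
$$hv^2\langle p_i,w_i\rangle=-\frac12\iint\phi_i(s)\phi_i(s')\,q(t+hs,t+hs')\,ds\,ds'\le\bar q(t).$$
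Thus we have a $(v,h,\delta(t))$-eddy with $\delta(t)=(Mv^2+2\bar q(t))/(h^2v^2)$. By (3.6),
$$\int_0^{\tau-h}\delta(t)\,dt\le M(1+\tau/h^2).\tag{3.7}$$

For $t\in\mathbb R$ and $h>0$ put
$$a^h(t)=\int_0^1\psi(s)a(t+hs)\,ds=\frac1h\int_0^1\psi'(s)\,(x(t+hs)-x^*)\,ds.\tag{3.8}$$
For $0\le t\le\tau-h$ define $g^h(t)$ by the first formula, with $g$ in place of $a$. Then $vp_2=a^h(t)$ and $vw_1=a^h(t)+g^h(t)$, so that
$$\|a^h(t)\|^2\le v^2\langle p_2,w_1\rangle+v\|g^h(t)\|.\tag{3.9}$$
Also $\|g^h(t)\|$ is at most the variation of $g$ on $[t,t+h]$, whence $\int_0^{\tau-h}\|g^h\|\,dt\le Mhv$.

**Step 5.** Next we estimate the length of the block. Plancherel's theorem gives Calderón's identity
$$\int_0^\infty\|a^h\|_{L^2(\mathbb R)}^2\frac{dh}h=c_\psi\|a\|_{L^2}^2,\qquad c_\psi=\int_0^\infty|\hat\psi(\xi)|^2\frac{d\xi}\xi\in(0,\infty).$$
Take $N,h_0,h_1,\varepsilon$ from Lemma 3.2. Note that $h_1\le N\le M\tau v^{\gamma/2}$, and that $N\le\tau$ for large $n$. We split the integral into three ranges.

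*The range $h\le h_0$.* The jumps of $a$ are at least $\lambda$ apart. By (3.3) the sum of their squares, including the two end jumps, is at most $Mv^2$. The Cauchy–Schwarz inequality gives
$$\|a(\cdot+l)-a\|_{L^2}^2\le Mv^2\,l\,(1+l/\lambda).$$
Since $\int\psi=0$, it follows that $\|a^h\|_{L^2}^2\le Mv^2(h+h^2)$. This range contributes at most $Mv^2N$.

*The range $h_0\le h\le h_1$.* The function $a^h$ is supported in $[-h,\tau]$, and the times outside $[0,\tau-h]$ contribute at most $2hv^2$ to $\|a^h\|_{L^2}^2$. For the other times we use (3.9), Lemma 3.2 and (3.7). Since $h^2\ge N$ and $N\le\tau$,
$$\|a^h\|_{L^2}^2\le v^{2+\varepsilon}\big(\tau+MN(1+\tau/h^2)\big)+Mhv^2\le M(\tau v^{2+\varepsilon}+hv^2).$$
As $\log(h_1/h_0)\le M$, this range contributes at most $M(\tau v^{2+\varepsilon}+v^2N)$.

*The range $h\ge h_1$.* By (3.8) and (3.5), $\|a^h(t)\|\le v^\gamma/h$. The contribution is at most
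$$\int_{h_1}^\infty\frac{(\tau+h)v^{2\gamma}}{h^3}\,dh\le\frac{2\tau v^{2\gamma}}{h_1^2}=2\tau v^{2+\gamma/2}.$$

Altogether $\|a\|_{L^2}^2\le M\tau v^2(v^\varepsilon+v^{\gamma/2})$. Put $\varepsilon_1=\frac13\min\{\varepsilon,\gamma/2\}$. By (3.4) the factor $M$ can be absorbed, and for large $n$
$$\sum_{k=n}^{2n-1}\|x_{k+1}-x_k\|=\|a\|_{L^1}\le\sqrt\tau\,\|a\|_{L^2}\le nV_n^{1+\varepsilon_1}.\tag{3.10}$$

**Step 6.** Finally, (3.10) shows that $\|a_k\|\le V_n^{1+\varepsilon_1}/\lambda$ for some $k$ in the block. Since $\{V_k\}$ is nonincreasing and tends to $0$,
$$V_{2n}\le\tfrac14V_n+L\alpha_n$$
for large $n$. Iteration along $n=2^j$ gives $V_n\le n^{-1+o(1)}$. The right side of (3.10) is then $O(n^{-\varepsilon_1/2})$, and summing over dyadic blocks proves the theorem. ∎

We now show that polynomial boundedness and the exponent $-1$ are both needed. In the two examples we take $C=H$, $F=0$, $A=0$, $f=0$, $\beta_n=\beta\in(0,1)$ and $\lambda=1-\beta$. The algorithms become
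$$z_t=S((1-t)z_t),\qquad x_{n+1}=\beta x_n+\lambda S((1-\alpha_n)x_n).\tag{3.11}$$
From here on $c$ and $M$ denote positive constants.

**Theorem 3.4.** *Let $\alpha_n=\sigma/(n+1)$, where $0<\sigma\le1$ and $\sigma(1-\beta)<\frac12$. There is a firmly nonexpansive $S:\mathbb R^3\to\mathbb R^3$, definable in $\mathbb R_{\exp}$ and having a fixed point, such that $z_t$ lies on a fixed line for all small $t$, while some orbit of (3.11) has infinite length.*

*Proof.* First we prescribe the orbit. Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and choose $\chi$ with $\lambda\sigma<\chi<\frac12$. For a small $\varepsilon>0$ and $t\ge t_0$ large, put
$$\alpha(t)=\frac\sigma{t+1},\qquad\varphi(t)=1-\frac1{\log t},\qquad\ell(t)=\frac{\varepsilon t^{-\chi}}{\log t},\qquad\omega(t)=t^{\chi-1},$$
$$\Lambda(t)=\frac{\ell(t+1)}{\ell(t)}\cdot\frac{1+i\omega(t)}{|1+i\omega(t)|}.$$
For $n\ge t_0$ we want $x_n=(\varphi(n),\zeta_n)$, where $|\zeta_n|=\ell(n)$ and $\zeta_{n+1}=\Lambda(n)\zeta_n$. This sequence has infinite length, because
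$$|\zeta_{n+1}-\zeta_n|\ge\ell(n)\operatorname{Im}\Lambda(n)\sim\frac{\varepsilon}{n\log n}.$$

Define
$$P=(1-\alpha)\varphi,\qquad b(t)=\frac{\varphi(t)-\varphi(t+1)}\lambda-\alpha(t)\varphi(t),\qquad m=\frac{(1-\Lambda)/\lambda-\alpha}{1-\alpha}.$$
These functions do not depend on $\varepsilon$. Since $\omega^2=o(1/t)$,
$$P-1\sim-\frac1{\log t},\qquad b\sim-\frac\sigma t,\qquad\operatorname{Re}m\sim\frac{\chi/\lambda-\sigma}t,\qquad m=O(\omega).$$
By l'Hôpital's rule and (2.2), $P'\sim1/(t\log^2t)$, $b'\sim\sigma/t^2$ and $m'=O(\omega/t)$. On the definable set $D=\{(P(t),\zeta):t\ge t_0,\ |\zeta|\le\ell(t)\}$ put
$$U(P(t),\zeta)=(b(t),m(t)\zeta).$$
By construction, the prescribed sequence satisfies (3.11) for $n\ge t_0$ whenever $S=I-U$ on $D$.

Next we show that $U$ is $1$-inverse strongly monotone. Let $y=(P(t),\zeta)$ and $\tilde y=(P(\tilde t),\tilde\zeta)$ belong to $D$, with $t\le\tilde t$. Put $s=1-t/\tilde t$ and $\eta=s/\log t$. Integrating the derivatives above gives
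$$P(\tilde t)-P(t)\ge\frac{cs}{\log^2t},\qquad\frac{cs}t\le b(\tilde t)-b(t)\le\frac{Ms}t,\qquad|m(\tilde t)-m(t)|\le M\omega(t)s.$$
Since $|\tilde\zeta|\le\ell(t)$, we have
$$m(t)\zeta-m(\tilde t)\tilde\zeta=m(t)(\zeta-\tilde\zeta)+E,\qquad|E|\le M\varepsilon\eta/t.$$
Hence, for small $\varepsilon$,
$$\langle Uy-U\tilde y,y-\tilde y\rangle\ge\frac{c\eta^2+c|\zeta-\tilde\zeta|^2-M\varepsilon\eta|\zeta-\tilde\zeta|}t\ge\frac c{2t}\big(\eta^2+|\zeta-\tilde\zeta|^2\big).$$
On the other hand,
$$\|Uy-U\tilde y\|^2\le M\Big(\frac{\log^2t}{t^2}\,\eta^2+\omega(t)^2|\zeta-\tilde\zeta|^2\Big).$$
Both coefficients are $o(1/t)$, so the claim holds when $t_0$ is large.

Thus $I-2U$ is nonexpansive on $D$. Let $Q$ be a definable nonexpansive extension, given by Lemma 2.2(e), and put $S=(I+Q)/2$. Then $S$ is firmly nonexpansive and equals $I-U$ on $D$. By continuity it fixes $(1,0)$.

Finally, each mapping $x\mapsto\beta x+\lambda S((1-\alpha_n)x)$ is continuous and strongly monotone, hence onto. So the prescribed sequence extends backward to an orbit starting at $n=0$. For small $s>0$ there is $t\ge t_0$ with $-b(t)/P(t)=s/(1-s)$, and then $z_s=(P(t)/(1-s),0)$. Hence the net ends on the first axis. ∎

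**Theorem 3.5.** *Let $0<\theta<1$. There are a semialgebraic nonexpansive $S:\mathbb R^2\to\mathbb R^2$ with a fixed point and a nonincreasing sequence $\alpha_n\asymp n^{-\theta}$ such that, for each $\beta\in(0,1)$, every orbit of (3.11) has infinite length.*

*Proof.* First we construct $S$. Put $\vartheta=\theta/(1-\theta)$, choose an integer $k>\max\{2,2\vartheta\}$, and let $K=k^2+1$. Write the points of the plane as $y=(1-Kw^2+u,\ w)$. On $D=\{0<w\le w_0,\ |u|\le w^2\}$ define
$$Uy=(-w^k+w^ku,\ kw^{k-1}u).$$
Take two points of $D$ with $\tilde w\le w$, and write $\Delta$ for the value at $y$ minus the value at $\tilde y$. Then $\langle\Delta U,\Delta y\rangle$ is the sum of
$$K\Delta(w^k)\Delta(w^2),$$
$$u\big(kw^{k-1}\Delta w-\Delta(w^k)\big)+\tilde u\big(\Delta(w^k)-k\tilde w^{k-1}\Delta w\big),$$
$$\Delta(w^ku)\big(\Delta u-K\Delta(w^2)\big).$$
The first term lies between $Kw^k(\Delta w)^2$ and $2kKw^k(\Delta w)^2$. The second has modulus at most $k^2w^k(\Delta w)^2$, by Taylor's formula. The third equals $w^k[(\Delta u)^2+O(w)\|\Delta y\|^2]$. Also $\|\Delta y\|^2=(1+O(w))((\Delta u)^2+(\Delta w)^2)$. For small $w_0$ we obtain
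$$\tfrac12w^k\|\Delta y\|^2\le\langle\Delta U,\Delta y\rangle\le Mw^k\|\Delta y\|^2,\qquad\|\Delta U\|\le Mw^{k-1}\|\Delta y\|.\tag{3.12}$$
Since $2k-2>k$, the mapping $I-U$ is nonexpansive on $D$ when $w_0$ is small. Let $S$ be a semialgebraic nonexpansive extension. By continuity it fixes $(1,0)$.

Next we locate the net. The point $y=(1-t)z_t$ is the unique solution of $y-Sy=-\tau y$, where $\tau=t/(1-t)$. In $D$ this equation is equivalent to
$$w^2(1-u)+ku(1-Kw^2+u)=0,\qquad\tau=-kw^{k-2}u.$$
The implicit function theorem gives a branch with $u=-w^2/k+O(w^4)$ and $\tau\sim w^k$. So for small $t$ the point $(1-t)z_t$ has coordinates $w_t\sim t^{1/k}$ and $|u_t|\le w_t^2/2$. The ball of radius $w_t^2/4$ about it lies in $D$, and $w^k\le Mt$ on that ball.

Now we choose the steps. For $j\ge1$ put $n_j=\lceil j^{1+\vartheta}\rceil$ and $s_j=j^{-\vartheta}$. Let $\alpha_0=1$, and let $\alpha_n=s_j$ for $n_j\le n<n_{j+1}$. Then
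$$\alpha_n\asymp n^{-\theta},\qquad n_{j+1}-n_j\asymp1/s_j,\qquad s_j-s_{j+1}\asymp s_j/j.$$
The mapping $\Psi_jx=\beta x+\lambda S((1-s_j)x)$ is a $(1-\lambda s_j)$-contraction with fixed point $z_{s_j}$. By (3.11),
$$\|z_{s_j}-z_{s_{j+1}}\|\le\frac{s_j-s_{j+1}}{s_j}\|z_{s_{j+1}}\|=O(1/j).$$
Hence $e_j=\|x_{n_j}-z_{s_j}\|$ satisfies $e_{j+1}\le(1-c)e_j+M/j$, and so
$$\|x_n-z_{s_j}\|=O(1/j)=o(s_j^{2/k})\qquad(n_j\le n\le n_{j+1}).$$
For large $j$ the points $(1-s_j)x_n$, $n_j\le n\le n_{j+1}$, therefore lie in the ball described above.

Finally, let $L_j$ be the length of the orbit between $n_j$ and $n_{j+1}$. For $n_j\le n<n_{j+1}$, (3.12) gives
$$\langle\Psi_jx_{n+1}-\Psi_jx_n,x_{n+1}-x_n\rangle\ge(1-Ms_j)\|x_{n+1}-x_n\|^2,$$
and thus
$$(1-Ms_j)\|\Psi_jx_n-x_n\|\le\|\Psi_jx_{n+1}-x_{n+1}\|\le\|\Psi_jx_n-x_n\|.$$
So the numbers $\|\Psi_jx_n-x_n\|$, $n_j\le n\le n_{j+1}$, agree up to a bounded factor, and each is at most $Ms_jL_j$.

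Let $x=x_{n_{j+1}}$. Both $(1-s_j)x$ and $(1-s_{j+1})x$ lie in $D$, and $\|x\|\to1$ as $j\to\infty$. The last inequality of (3.12) gives, for large $j$,
$$\|\Psi_jx-\Psi_{j+1}x\|\ge\tfrac\lambda2(s_j-s_{j+1})\|x\|\ge cs_j/j.$$
The left side is at most $Ms_j(L_j+L_{j+1})$. Therefore $L_j+L_{j+1}\ge c/j$, and $\sum L_j=\infty$. ∎

We can now state the characterization.

**Theorem 3.6.** *Let $\mathcal S$ be an o-minimal structure and let $0<\theta\le1$. The following are equivalent.*

*(a) In every dimension, every orbit of (1.3) has finite length whenever the data are definable in $\mathcal S$, $\{\alpha_n\}$ is nonincreasing with $\alpha_n\asymp n^{-\theta}$, and $\{\beta_n\}$ satisfies (ii).*

*(b) $\theta=1$ and $\mathcal S$ is polynomially bounded.*

*Proof.* Theorem 3.3 shows that (b) implies (a). If $\theta<1$, then (a) fails by Theorem 3.5, because semialgebraic data are definable in $\mathcal S$. If $\theta=1$ and $\mathcal S$ is not polynomially bounded, then $\exp$ is definable by Lemma 2.2(c), and (a) fails by Theorem 3.4. ∎

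The steps in Theorem 3.5 form a staircase. For regular steps of the same size the conclusion is reversed. The proof approximates a recursion by definable arcs, an idea due to Bewley and Kohlberg [4] for stochastic games.

**Theorem 3.7.** *Let the data and the functions $\alpha,\beta:[0,\infty)\to[0,1]$ be definable in one o-minimal structure. Suppose that $\alpha_n=\alpha(n)$ and $\beta_n=\beta(n)$ satisfy (i) and (ii), and that $\alpha(t)\ge ct^{-\theta}$ for large $t$, where $0<\theta<1$. Then for every $m$ there is a bounded definable arc $\xi$, independent of $x_0$, such that*
$$\|x_n-\xi(n)\|=O(n^{-m}).$$
*In particular, every orbit of (1.3) has finite length.*

*Proof.* For large $t$, the mapping $\Psi_t=[\beta(t)I+(1-\beta(t))W_{\alpha(t)}]P_C$ is a $(1-ct^{-\theta})$-contraction of $H$, after decreasing $c$. Write $\partial\xi(t)=\xi(t+1)-\xi(t)$. Put $\xi_{-1}=x^*$, and let $\xi_k(t)$, $k\ge0$, be the unique solution of
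$$\xi_k(t)=\Psi_t\xi_k(t)-\partial\xi_{k-1}(t).$$
These arcs are definable, and $\xi_0(t)=z_{\alpha(t)}$ is bounded. The contraction property gives
$$\|\xi_{k+1}(t)-\xi_k(t)\|\le c^{-1}t^\theta\|\partial(\xi_k-\xi_{k-1})(t)\|.$$
By (2.2) and induction, $\xi_k-\xi_{k-1}=O(t^{-k(1-\theta)})$. Therefore
$$\xi_k(t+1)-\Psi_t\xi_k(t)=\partial(\xi_k-\xi_{k-1})(t)=O(t^{-1-k(1-\theta)}).$$
Since $x_{n+1}=\Psi_nx_n$, Lemma 2.3 yields $\|x_n-\xi_k(n)\|=O(n^{-(k+1)(1-\theta)})$. This proves the first assertion. The second follows by taking $m=2$, since a bounded definable arc has finite length. ∎

**Remark 3.8.** Real powers are definable in $\mathbb R_{\exp}$. So Theorems 3.3 and 3.7 give finite length for all semialgebraic data with the classical parameters $\alpha_n=\sigma(n+1)^{-\theta}$ and $\beta_n=\beta$, where $\sigma,\theta\in(0,1]$ and $\beta\in(0,1)$. The relaxation cannot be dropped: if $\beta=0$, $S=-I$ and $\alpha_n=1/(n+2)$ in (3.11), then $x_n=(-1)^nx_0/(n+1)$.

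**Remark 3.9.** The exponent $\varepsilon$ in Theorem 3.3 is not explicit, and that theorem does not cover steps with $\liminf n\alpha_n=0$. We also do not know whether the restriction $\sigma(1-\beta)<\frac12$ in Theorem 3.4 is sharp.
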